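# SWITCHING BETWEEN ANY TWO ORDERS OF THREE OR MORE PROJECTIONS CAN PRODUCE UNBOUNDED DISPLACEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke proved that if one sweeps through finitely many closed convex sets by projections in a fixed order, then the displacement per sweep tends to zero. We show that for $N\ge3$ sets no second order can be admitted. For any two distinct orders there are closed affine subspaces of $\ell^2$, with points arbitrarily close to all of them at once, for which one choice between the two orders gives displacements of power growth along a subsequence, and a random choice gives unbounded displacements almost surely. In $\mathbb R^d$ the displacements are always bounded, and the worst ratio of their upper limit to the least-squares residual is $N^{\Theta(d)}$ for $N\ge3$ and large $d$.

2020 *Mathematics Subject Classification.* 47H09, 90C25, 65F10.

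## 1. The problem

Throughout,

$$\boxed{C_1,\dots,C_N\text{ are nonempty closed convex subsets of a real Hilbert space }X,}$$

and $P_i$ is the projection onto $C_i$. An *order* is a listing $\sigma=(i_1,\dots,i_N)$ of $1,\dots,N$. Its *sweep* is $T_\sigma=P_{i_N}\cdots P_{i_1}$. A *schedule* is a finite or infinite sequence of orders. A schedule $(\sigma_k)$ and a point $x_0$ determine an orbit and its *displacements*:

$$\boxed{x_k=T_{\sigma_k}x_{k-1},\qquad \delta_k=\|x_k-x_{k-1}\|.}$$

Bauschke [2] proved that $\delta_k\to0$ for every constant schedule, whether or not the sets meet. This settled the zero displacement conjecture of [3]. We ask how much of the theorem remains when the order may change between sweeps, as it does in random reshuffling.

Two distinct singletons show that $\delta_k$ can stay as large as the gap between the sets. So the displacements should be compared with the *residual* and its infimum:

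$$\boxed{\rho(x)=\Big(\sum_{i=1}^N\|x-P_ix\|^2\Big)^{1/2},\qquad \rho_*=\inf_{x\in X}\rho(x).}$$

One might expect $(\delta_k)$ to be bounded, and to tend to zero when $\rho_*=0$. We prove the following.

* In $\ell^2$ both expectations fail, for every $N\ge3$ and every pair of distinct orders. One can have $\rho_*=0$ and $\limsup k^{-\gamma}\delta_k=\infty$, where $\gamma>0$ is absolute. For the same sets, an i.i.d. choice between the two orders makes $(\delta_k)$ unbounded almost surely (Theorem 4.2).
* In $\mathbb R^d$, with $N\ge2$, one always has $\limsup\delta_k\le N^{Cd}\rho_*$. For $N\ge3$ and large $d$, this is optimal up to the absolute constant $C$, even for affine subspaces and uniformly random orders (Theorem 4.1).

Earlier work went in other directions. Bauschke's theorem has been extended to wider classes of maps and given explicit rates [4, 7, 13], always for one fixed composition. It fails in Hadamard spaces [9]. For arbitrary orders, Meshulam [10] proved that orbits are bounded when the sets are affine subspaces of a Euclidean space, and Bauschke and Tung [5] extended this to Hilbert space under a regularity assumption. Those bounds depend on the angles between the subspaces, and they do not extend to general convex sets; see [11]. Our upper bound holds for all convex sets and involves only $N$ and $d$.

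Products of projections onto three linear subspaces can diverge in norm [8]. In such examples the steps still tend to zero, and by Sakai's theorem [12] some subspace must be neglected for arbitrarily long periods. In our examples every set is visited in every sweep.

The examples rest on a separation of time scales. Repeating a sweep leaves slow coordinates almost fixed and brings fast coordinates to equilibrium, so it acts almost like an oblique projection. This projection depends on the order, and products of such projections can have exponentially large norm.

## 2. Preliminaries

Schedules are concatenated from left to right, and $w^t$ denotes $t$ copies of a finite schedule $w$. Let $\eta_k^2$ be the sum of the squared lengths of the $N$ projection steps in sweep $k$, with $\eta_k\geq0$.

**Proposition 2.1.** *For every schedule, every $y\in X$ and every $k\ge1$:*

(i) $\|x_k-y\|^2\le\|x_{k-1}-y\|^2-\eta_k^2+2\eta_k\rho(y)$ *and* $\rho(x_k)\le N\eta_k$.

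(ii) $\delta_k\le\rho(x_{k-1})$, $\ \rho(x_k)\le2N\rho(x_{k-1})$, *and* $\|x_k-x_0\|\le\sqrt k\,\rho(x_0)$.

(iii) *If $\rho(x_k)>2N\rho(y)$, then* $\|x_k-y\|<\|x_{k-1}-y\|$.

(iv) $\limsup_k\frac1k\sum_{j=1}^k\rho(x_j)^2\le4N^2\rho_*^2$.

(v) *Replacing $x_0$ by $x_0'$ changes $\delta_k$ by at most* $2\|x_0-x_0'\|$.

*Proof.* Let $z'=P_iz$ and $u=z-z'$. Since $\langle u,z'-P_iy\rangle\ge0$,
$$\|z'-y\|^2\le\|z-y\|^2-\|u\|^2+2\|u\|\,\|y-P_iy\|.$$
Summing over the sweep and applying Cauchy–Schwarz gives the first part of (i). The sweep visits each set, so $x_k$ lies within $\sqrt N\eta_k$ of each set. This gives the second part.

Taking $y=x_{k-1}$ in (i) shows that $\eta_k\le2\rho(x_{k-1})$. Together with $-\eta_k^2+2\eta_k\rho(y)\le\rho(y)^2$, this yields (ii). Item (iii) is immediate from (i).

Summing (i) and using $2\eta_j\rho(y)\le\frac12\eta_j^2+2\rho(y)^2$, we get
$$\sum_{j\le k}\eta_j^2\le2\|x_0-y\|^2+4k\rho(y)^2,$$
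which gives (iv). Item (v) holds because projections are nonexpansive. □

The next result is the source of the upper bound in finite dimensions. That it should be linear in $d$ was suggested by the analysis of the last iterate of the subgradient method in [6].

**Proposition 2.2.** *Suppose $y_0,\dots,y_m\in\mathbb R^d$ satisfy $\|y_{l+1}-y_j\|<\|y_l-y_j\|$ whenever $0\le j<l<m$. Then $m\le1253\,d$.*

*Proof.* We may assume $m\ge2$ and $y_m=0$. For $j<m$, put $u_j=y_j-y_{j+1}$ and $r_j=\|u_j\|$. The hypothesis gives $r_j>0$ and $\|y_l-y_j\|\le r_j$ for $l>j$. Hence
$$\|y_j\|\le r_j\quad(j<m),\qquad r_l\le2r_j\quad(j<l<m).$$
For $j<l<m$, let $a_{jl}=\|y_j-y_l\|^2-\|y_j-y_{l+1}\|^2>0$. Telescoping gives
$$0<\sum_{l'=l}^{m-1}a_{jl'}=\|y_l\|^2-2\langle y_j,y_l\rangle.\tag{1}$$
Define the *scale* $h(l)\in\mathbb Z$ by $2^{h(l)-1}<r_l\le2^{h(l)}$, and set $v_l=2^{-h(l)}y_l$.

**Step 1:** If the indices in a set $\mathcal I$ have distinct scales, then $\sum_{l\in \mathcal I}\langle y,v_l\rangle^2\le10\|y\|^2$ for all $y$.

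We have $\|v_l\|\le1$. For $j<l$ in $\mathcal I$ we have $h(l)\le h(j)+1$, so (1) gives
$$\langle v_j,v_l\rangle\le2^{h(l)-h(j)-1}\le2^{1-|h(l)-h(j)|}.$$
These upper bounds, with $1$ on the diagonal, form a symmetric matrix with row sums at most $5$. Thus $\|\sum t_lv_l\|^2\le5\sum t_l^2$ when all $t_l\ge0$. Splitting into positive and negative parts gives the constant $10$ for arbitrary signs. Step 1 is the adjoint inequality.

**Step 2:** $\sum_{l>j}a_{jl}^2/r_l^2\le500\,r_j^2$ for each $j<m$.

For each scale $h$ that occurs after $j$, let $l(h)$ be the first index after $j$ with that scale. By (1),
$$\sum_{l>j,\ h(l)=h}\frac{a_{jl}}{r_l}\le2^{h+1}+4|\langle y_j,v_{l(h)}\rangle|.$$
Each such scale satisfies $2^h\le4r_j$. Square, sum over $h$, and use Step 1. The total is at most $8\cdot\frac43\cdot16r_j^2+320r_j^2<500r_j^2$.

**Last Step:** $m\le1253\,d$.

For $l\ge j+2$ we have $2\langle u_j,u_l\rangle=a_{j+1,l}-a_{jl}$. Hence $4\langle u_j,u_l\rangle^2\le a_{j+1,l}^2+a_{jl}^2$. By Step 2 and $r_{j+1}\le2r_j$,
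$$\sum_{l>j}\frac{\langle u_j,u_l\rangle^2}{r_j^2r_l^2}\le1+\frac{2000+500}4=626.$$
The Gram matrix $\mathcal G$ of the $m$ unit vectors $u_j/r_j$ therefore has $\operatorname{tr}\mathcal G^2\le1253m$. Its rank is at most $d$, so $m^2=(\operatorname{tr}\mathcal G)^2\le d\operatorname{tr}\mathcal G^2\le1253\,dm$. □

For affine subspaces of a Euclidean space, sweeps forget their past. We use this familiar property in the following form.

**Fact 2.3.** *Suppose $\dim X<\infty$ and the $C_i$ are affine. Let $w,W$ be nonempty finite schedules, let $z\in X$, and let $\Delta>0$. Assume that for every $t\ge0$, the orbit of $z$ under $w^tW$ has a displacement of at least $\Delta$ during $W$. Then for each $x_0$ there is $t$ such that, in any schedule started at $x_0$, every occurrence of $w^tW$ contains a displacement of at least $\Delta/2$.*

*Proof.* Let $L$ be the intersection of the linear subspaces parallel to the $C_i$. Each sweep preserves the $L$-component of a point and acts affinely on its $L^\perp$-component.

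A product of orthogonal projections preserves the norm of a vector only if every factor fixes that vector. By compactness, all sweeps are therefore contractions of $L^\perp$ with a common constant $\kappa<1$. In particular, all orbits of $x_0$ lie in one ball of radius $R$ about $0$.

Compare an occurrence of $w^tW$ with the orbit of $z$ under $w^tW$. During $W$, the $L^\perp$-components differ by at most $\kappa^t(R+\|z\|)$. The displacements differ by at most twice this amount, which is less than $\Delta/2$ for large $t$. □

Now let $E$ be a Euclidean space and $\Lambda\ge1$. Call a linear operator $M$ on $E$ *$\Lambda$-coercive* if
$$\|M\|\le\Lambda\qquad\text{and}\qquad\langle M\xi,\xi\rangle\ge\|\xi\|^2/\Lambda\quad(\xi\in E).$$
For such an $M$ and a subspace $V$, the oblique projection $Q=Q(M,V)$ is defined by

$$\boxed{\xi-Q\xi\in V,\qquad MQ\xi\perp V.}$$

It exists and is unique because the compression of $M$ to $V$ is invertible.

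**Proposition 2.4.** *Let $M,\widetilde M$ be $\Lambda$-coercive, and let $Q=Q(M,V)$.*

(i) $\|Q\|\le\Lambda^2$, $\ \|I-Q\|\le\Lambda^2$, *and* $\|Q(\widetilde M,V)-Q\|\le\Lambda^3\|\widetilde M-M\|$.

(ii) *Let $G$ be symmetric, with $0\le G\le\Lambda^{-3}I$ and $GV\subseteq V$. Suppose $G\ge aI$ on $V$ and $G\le a'I$ on $V^\perp$, where $a>0$ and $a'\geq0$. Then, for all integers $t\ge1$,*
$$\|(I-GM)^t-Q\|\le2\Lambda^5\big((ta)^{-1/2}+(ta')^{1/2}\big).$$

*Proof.* (i): Put $h=\xi-Q\xi$ and $g=Q(\widetilde M,V)\xi-Q\xi$. Both lie in $V$. The three estimates follow from
$$\langle MQ\xi,Q\xi\rangle=\langle MQ\xi,\xi\rangle,\qquad\langle Mh,h\rangle=\langle M\xi,h\rangle,\qquad\langle\widetilde Mg,g\rangle=\langle(M-\widetilde M)Q\xi,g\rangle.$$

(ii): Let $\Gamma=G^{1/2}$, $A=\Gamma M\Gamma$ and $S=I-A$. We begin with a standard square-function argument from the theory of Ritt operators; see [1] for background. Expanding the square gives
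$$\|Sy\|^2\le\|y\|^2-\|\Gamma y\|^2/\Lambda.$$
Thus $\|S\|\le1$ and $\sum_{r\ge0}\|\Gamma S^ry\|^2\le\Lambda\|y\|^2$. The same holds for $S^*$. Consequently,
$$(t+1)\langle AS^ty,z\rangle=\sum_{r=0}^t\langle M\Gamma S^ry,\Gamma(S^*)^{t-r}z\rangle\le\Lambda^2\|y\|\|z\|.$$
Taking $z=S^ty$ and using coercivity, we obtain
$$\|(I-GM)^t\Gamma\|=\|\Gamma S^t\|\le\Lambda^{3/2}(t+1)^{-1/2}\qquad(t\ge0).\tag{2}$$

Since $h\in V$, we can write $h=\Gamma y$ with $\|y\|\le a^{-1/2}\Lambda^2\|\xi\|$. By (2),
$$\|(I-GM)^th\|\le\Lambda^{7/2}(ta)^{-1/2}\|\xi\|.$$
Since $MQ\xi\in V^\perp$, we have $\|\Gamma MQ\xi\|\le\sqrt{a'}\Lambda^3\|\xi\|$. By (2) again,
$$\|Q\xi-(I-GM)^tQ\xi\|=\Big\|\sum_{r<t}(I-GM)^r\Gamma\,\Gamma MQ\xi\Big\|\le2\Lambda^{9/2}(ta')^{1/2}\|\xi\|.$$
Add the last two estimates. □

## 3. Amplifiers

A *round* is a schedule consisting of one or two orders. We also read it as a string of indices $i_1\dots i_L$, where $L\le2N$, and we put $i_0=i_L$. Given Euclidean spaces $E,H$ and linear maps $J_1,\dots,J_N:E\to H$, we attach to a round $w$ the operator

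$$\boxed{M_w=\sum_{r=1}^LJ_{i_r}^*(J_{i_r}-J_{i_{r-1}}).}$$

This is the operator "identity minus right shift" on $H^L$, on which the proof in [2] is based, pulled back to $E$. In particular,
$$\langle M_w\xi,\xi\rangle=\tfrac12\sum_{r=1}^L\|J_{i_r}\xi-J_{i_{r-1}}\xi\|^2.\tag{3}$$

**Definition 3.1.** Let $n\ge2$ and $s\ge1$ be integers, and let $K,\lambda$ be real numbers with $K\ge1$ and $|\lambda|\ge16K$. An *amplifier* with these parameters consists of

* linear maps $J_1,\dots,J_N:E\to H$ of norm at most $1$;
* rounds $w_1,\dots,w_{ns}$, all ending in the same index, with $\langle M_{w_j}\xi,\xi\rangle\ge\|\xi\|^2/(2N)$;
* subspaces $V_1\supseteq\dots\supseteq V_{ns}$ and unit vectors $e_0,\dots,e_n$ of $E$.

With $Q_j=Q(M_{w_j},V_j)$ and $R_l=Q_{ls}\cdots Q_{(l-1)s+1}$, we require that for $1\le l\le n$ and $\xi\in E$,
$$\langle R_l\xi,e_l\rangle=\lambda\langle\xi,e_{l-1}\rangle,\qquad\|R_l\xi\|\le K\big(\|\xi\|+|\lambda\langle\xi,e_{l-1}\rangle|\big).\tag{4}$$

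**Proposition 3.2.** *Given an amplifier, let $B=(10N)^{4s+14}$. There are affine subspaces $C_1,\dots,C_N$ of $E\times H$, a point $z$ with $\rho(z)\le2\sqrt N$, and a schedule $W$ of at most $4B^{2ns}$ orders, made up of the rounds $w_j$, with the following property. For every $t\ge0$, the orbit of $z$ under $w_1^tW$ has a displacement of at least*
$$\frac{(|\lambda|/2)^n}{8B^{2s}}$$
*during $W$.*

*Proof.* Put $\Lambda=5N$ and $V_{ns+1}=\{0\}$. For $1\le j\le ns$, let
$$a_j=B^{-2(ns-j)-1},\qquad t_j=B/a_j.$$
Let $G$ equal $0$ on $V_1^\perp$ and $a_jI$ on $V_j\cap V_{j+1}^\perp$. Then $\|G\|\le1/B$. With $\Gamma=G^{1/2}$, define
$$C_i=\{(y,\,J_i(\Gamma y+e_0)):y\in E\},\qquad W=w_1^{t_1}w_2^{t_2}\cdots w_{ns}^{t_{ns}}.$$
The schedule $W$ has at most $2\sum t_j\le4B^{2ns}$ orders.

The *state* of a point $(y,y')\in E\times H$ is $\xi=\Gamma y+e_0$. It is a nonexpansive function of the point. Let $i_*$ be the last index of the rounds, and set $z=(0,J_{i_*}e_0)\in C_{i_*}$. This point has state $e_0$ and lies within distance $2$ of every $C_i$.

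**Step 1:** On $C_{i_*}$, the round $w_j$ acts on states as $I-G\widetilde M_j$, where $\|\widetilde M_j-M_{w_j}\|\le2\Lambda^2/B$.

Project a point of $C_{i'}$ with state $\xi$ onto $C_i$. Its first component changes by the vector $v$ that minimizes $\|v\|^2+\|J_i\Gamma v+(J_i-J_{i'})\xi\|^2$. This minimizer is
$$v=-\Gamma Z\xi,\qquad Z=J_i^*(I+J_iGJ_i^*)^{-1}(J_i-J_{i'}).$$
So the new state is $(I-GZ)\xi$. Moreover, $\|Z\|\le2$ and $\|Z-J_i^*(J_i-J_{i'})\|\le2/B$.

If $Z_1,\dots,Z_L$ belong to the successive steps of the round, then the round acts as $I-G\widetilde M_j$ with
$$\widetilde M_j=\sum_{r=1}^LZ_r(I-GZ_{r-1})\cdots(I-GZ_1).$$
The product following $Z_r$ differs from $I$ by at most $(1+2/B)^L-1\le4L/B$. Hence $\|\widetilde M_j-M_{w_j}\|\le10L^2/B\le2\Lambda^2/B$.

**Step 2:** The $j$th run of equal rounds in $w_1^tW$, which we call *stage $j$*, acts on states by an operator within $(2\Lambda)^{-2s}$ of $Q_j$.

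Here stage $1$ is $w_1^{t+t_1}$, and stage $j\geq2$ is $w_j^{t_j}$. We have $\|M_{w_j}\|\le4N$, so Step 1 shows that both $M_{w_j}$ and $\widetilde M_j$ are $\Lambda$-coercive. Apply Proposition 2.4(ii) to $\widetilde M_j$ and $V_j$ with $a=a_j$. For $j\ge2$ take $a'=a_{j-1}$, so that $t_ja=B$ and $t_ja'=1/B$. For $j=1$ take $a'=0$, so that the $t$ additional rounds only improve the estimate. By Proposition 2.4(i), the total error is at most
$$4\Lambda^5B^{-1/2}+2\Lambda^5B^{-1}\le(2\Lambda)^{-2s}.$$

**Step 3:** Let $\xi_l$ be the state after $ls$ stages, and let $\alpha_l=|\langle\xi_l,e_l\rangle|$. Then $\|\xi_l\|\le4K\alpha_l$, and $\alpha_l\ge\frac12|\lambda|\alpha_{l-1}$ for $l\ge1$.

By Step 2 and $\|Q_j\|\le\Lambda^2$, we have $\xi_l=\widetilde R_l\xi_{l-1}$, where
$$\|\widetilde R_l-R_l\|\le s(\Lambda^2+1)^{s-1}(2\Lambda)^{-2s}\le1.$$
Also $\|\xi_0\|=\alpha_0=1$. Inductively, (4) gives
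$$\alpha_l\ge(|\lambda|-4K)\alpha_{l-1}\ge\tfrac12|\lambda|\alpha_{l-1}$$
and
$$\|\xi_l\|\le\big(4K(K+1)+K|\lambda|\big)\alpha_{l-1}\le2K|\lambda|\alpha_{l-1}\le4K\alpha_l.$$

**Last Step:** One of the final sweeps has a large displacement.

By Step 3,
$$\|\xi_n-\xi_{n-1}\|\ge(\tfrac12|\lambda|-4K)\alpha_{n-1}\ge\tfrac12(|\lambda|/2)^n.$$
The orbit moves at least this far during the last $s$ stages, which contain at most $4B^{2s}$ sweeps. □

With many sets, a single oblique projection can already have a large gain.

**Proposition 3.3.** *For $N\ge2500$ and $n\ge2$ there is an amplifier with $s=K=1$, $\ |\lambda|\ge2\sqrt N$, and $\dim(E\times H)=3(n+1)$.*

*Proof.* Let $E$ have the orthonormal basis $e_0,\dots,e_n$. Regard $H=\mathbb C^{n+1}$, with standard basis $f_0,\dots,f_n$, as a real space. For $\nu\in\{0,1\}$, define an isometry $U_\nu:E\to H$ by
$$U_\nu e_{2j-\nu}=f_j,\qquad U_\nu e_{2j-\nu+1}=\mathrm i f_j,$$
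whenever the index on the left lies in $\{0,\dots,n\}$. The skew operator $A_\nu=U_\nu^*\,\mathrm i\,U_\nu$ satisfies $A_\nu e_j=e_{j+1}$ and $A_\nu e_{j+1}=-e_j$ for $0\le j<n$ with $j\equiv\nu\pmod2$. It annihilates any unpaired basis vector.

Let $q=\lfloor N/2\rfloor$, $\varphi=2\pi/q$ and $\omega=\exp(\mathrm i\varphi)$. Put
$$J_r=\tfrac12(\omega^r-1)U_0,\qquad J_{q+r}=\tfrac12(\omega^r-1)U_1\qquad(1\le r\le q),$$
and put $J_N=0$ if $N$ is odd. Each group of $q$ indices can be listed forwards, as $1,\dots,q-1,q$, or backwards, as $q-1,\dots,1,q$. Let $\sigma_{\pm\pm}$ list the first group and then the second in the indicated directions, followed by $N$ if $N$ is odd.

Each group is entered from, and ends at, an index whose map is zero. So the group built from $U_\nu$ contributes
$$\tfrac q4U_\nu^*(1-\omega^{\mp1})U_\nu=\tfrac q4\big((1-\cos\varphi)I\pm(\sin\varphi)A_\nu\big)$$
to $M_w$. The rounds $\sigma_{++}\sigma_{+-}$ and $\sigma_{++}\sigma_{-+}$ therefore have the operators
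$$q(1-\cos\varphi)(I+\mu A_\nu),\qquad\mu=\tfrac12\cot(\pi/q),$$
with $\nu=0$ and $\nu=1$, respectively. Here $q(1-\cos\varphi)\ge8/q\ge1/(2N)$ and $\mu\ge q/8\ge2\sqrt N\geq16$.

Let $w_j$ be the round with $\nu\equiv j-1\pmod 2$, and let $V_j=\operatorname{span}\{e_j,\dots,e_n\}$. Then
$$Q_j\xi=\sum_{r<j}\langle\xi,e_r\rangle e_r-\mu\langle\xi,e_{j-1}\rangle e_j,$$
since $I+\mu A_\nu$ maps this vector into $V_j^\perp$. Thus (4) holds with $\lambda=-\mu$. □

With three sets, the gain has to be accumulated over many stages. It will come from a polynomial whose modulus is almost constant on the unit disc, but whose even part has a zero there.

**Proposition 3.4.** *There are absolute constants $s,K,\lambda$ with the following property. Let $N=3$, let $\sigma\ne\sigma'$ be orders, and let $n\ge2$. Then there is an amplifier with these parameters and with $\dim(E\times H)=4(ns+1)$, in which $w_1=\sigma$ and every round is $\sigma$ or $\sigma'\sigma$.*

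*Proof.* **Step 1:** There is a real polynomial $D(\zeta)=\sum_{r=0}^qd_r\zeta^r$, with $d_0=1$, $d_q\ne0$ and $q\ge2$, such that
$$\max_{|\zeta|\le1}|D(\zeta)|^2\le\tfrac43\min_{|\zeta|\le1}|D(\zeta)|^2\tag{5}$$
and the even part $D_{\rm ev}(\zeta)=\frac12(D(\zeta)+D(-\zeta))$ vanishes somewhere in the open unit disc.

Let $f(\zeta)=\exp(\frac1{12}\arctan\zeta)$. On the open disc we have $|\operatorname{Re}\arctan\zeta|<\pi/4$, so
$$\sup|f|^2/\inf|f|^2\le \exp(\pi/12)<4/3.$$
On the other hand, $f(\mathrm iy)=\exp(\frac{\mathrm i}{12}\operatorname{artanh}y)$ equals $-1$ for some $y_0\in(0,1)$. Let $D$ be a Taylor polynomial of $f(\tau\zeta)$, with $\tau<1$ close to $1$ and then the degree large. It satisfies (5) and $\operatorname{Re}D(\mathrm iy_0)<0$. Since $D_{\rm ev}(\mathrm iy)=\operatorname{Re}D(\mathrm iy)$ and $D(0)=1$, the intermediate value theorem provides the zero. In particular, $q\ge2$.

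**Step 2:** The choice of $s,K,\lambda$.

Write $1/D_{\rm ev}(\zeta)=\sum_{r\ge0}c_r\zeta^{2r}$ near $0$. The radius of convergence is less than $1$, so $|c_r|g^{-r}$ is unbounded for some $g>1$. Put $K=225g/(g-1)$.

There are arbitrarily large $b$ at which $|c_b|g^{-b}$ exceeds all earlier terms of this sequence. For such $b$,
$$|c_b|\ge g^b,\qquad\sum_{r\le b}|c_r|\le\frac g{g-1}|c_b|.\tag{6}$$
Fix one with $|d_qc_b|\ge16K$, and set $\lambda=-d_qc_b$ and $s=q+2b$.

**Step 3:** After relabeling, the cyclic string $\sigma'\sigma$ contains both transitions $1\to2$ and $2\to1$.

Suppose that no pair of distinct indices is traversed in both directions. Then, apart from repetitions of an index, the string always moves around the triangle in the same direction. Write $\sigma=(i,j,k)$. Since $\sigma'$ follows $k$, it must be $(i,j,k)$ or $(k,i,j)$. The first is excluded. The second is followed by $i$, which gives the reversed transition $j\to i$. This is a contradiction.

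For a round, let $m_{ij}$ count its cyclic transitions $i\to j$, and put
$$m_j=\sum_{i\ne j}m_{ij}\in\{1,2\},\qquad\theta=\frac{m_{12}m_{21}}{m_1m_2}.$$
For the round $\sigma$ we have $\theta=0$. For the round $\sigma'\sigma$ we have $\theta=\theta_*$ for some $\theta_*\ge1/4$.

**Step 4:** The maps $J_i$.

Let $\mathbf D$ be the lower triangular matrix acting on $p=(p_0,\dots,p_{ns})$ by $(\mathbf Dp)_j=\sum_rd_rp_{j-r}$, where entries with negative index are zero. It is a compression of multiplication by $D$ on the Hardy space $H^2$, and its inverse is the corresponding compression for $1/D$. With $\beta=1/\max_{|\zeta|\le1}|D(\zeta)|^2$, it follows from (5) that
$$\tfrac34I\le\beta\mathbf D^*\mathbf D\le I.$$
Hence there is a symmetric matrix $F$ with $0\le F\le I$ and
$$I-\theta_*F^2=\beta\mathbf D^*\mathbf D.$$
Take $E=H=\mathbb R^{ns+1}\times\mathbb R^{ns+1}$ and
$$J_1(p,h)=\big((I-F^2)^{1/2}p,\ Fp\big),\qquad J_2(p,h)=(0,h),\qquad J_3=0.$$
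Then $\|J_1\xi\|^2+\|J_2\xi\|^2=\|\xi\|^2$.

A round traverses at least two of the three pairs $\{i,j\}$. The sum of $\|J_i\xi-J_j\xi\|^2$ over any two pairs is at least $\|\xi\|^2/3$. So (3) gives $\langle M_w\xi,\xi\rangle\ge\|\xi\|^2/6$, as required. Direct computation gives
$$M_w(p,h)=(m_1p-m_{21}Fh,\ \ m_2h-m_{12}Fp).\tag{7}$$

**Step 5:** Let $V_j=\{(p,h):p_0=\dots=p_{j-1}=0\}$. Then $Q(M_w,V_j)$ preserves $p_0,\dots,p_{j-1}$ and replaces $p_j$ by
$$0\quad\text{if }w=\sigma,\qquad\qquad-\sum_{r=1}^qd_rp_{j-r}\quad\text{if }w=\sigma'\sigma.$$

Let $(p',h')$ be the image of $(p,h)$. By (7), the condition $M_w(p',h')\perp V_j$ says that $h'=(m_{12}/m_2)Fp'$ and that the entries of $(I-\theta F^2)p'$ vanish from index $j$ on. For $w=\sigma$ this gives $p'_j=0$. For $w=\sigma'\sigma$, the entries of $\mathbf D^*\mathbf Dp'$ vanish from index $j$ on. Since $\mathbf D^*$ is upper triangular with unit diagonal, the same holds for $\mathbf Dp'$.

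**Last Step:** The rounds, and the proof of (4).

Let $(w_j)$ have period $s$. For $1\le j\le s$, take $w_j=\sigma'\sigma$ if $j\in\{q,q+2,\dots,q+2b\}$, and $w_j=\sigma$ otherwise. Let $e_l$ be the unit vector of the coordinate $p_{ls}$.

Fix $l$ and $\xi=(p,h)$. Write $a=(l-1)s$ and $R_l\xi=(p',h')$. By Step 5, the entries of index at most $a$ are unchanged, and the next $q-1$ entries become zero. Hence $p'_{a+q}=-d_qp_a$. From then on the recursion no longer involves indices at most $a$. Every second entry is set to zero, so the remaining entries obey the recursion given by $D_{\rm ev}$. Thus
$$p'_{a+q+2r}=-d_qc_r\,p_a\qquad(0\le r\le b),$$
and all other entries with index in $(a,ls]$ vanish. The case $r=b$ is the first part of (4).

Let $p''$ be $p'$ with its entries beyond index $ls$ replaced by zero. By (6),
$$\|p''\|\le\|\xi\|+\tfrac g{g-1}|\lambda p_a|.$$
The projection $Q_{ls}$ fixes $R_l\xi$ and annihilates $V_{ls}$, so $R_l\xi=Q_{ls}(p'',0)$. Finally, $\|Q_{ls}\|\le225$ by Proposition 2.4(i) with $\Lambda=15$. This proves the second part of (4). □

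**Corollary 3.5.** *There are absolute constants $c_*>0$, $A\ge2$ and $s$ with the following property. Let $N\ge3$, let $\sigma\ne\sigma'$ be orders, and let $n\ge2$. Then there are $N$ affine subspaces of $\mathbb R^{4(ns+1)}$ with $\rho(0)\le4$, and a schedule $W_n$ over $\{\sigma,\sigma'\}$ of length at most $A^n$, such that for every $t\ge0$ the orbit of $0$ under $\sigma^tW_n$ has a displacement of at least $c_*8^n$ during $W_n$.*

*Proof.* Choose three indices on which $\sigma$ and $\sigma'$ induce different orders. Apply Propositions 3.4 and 3.2 to these indices, and translate $z$ to $0$. Let the remaining sets be the whole space. □

## 4. Main results

Call an infinite schedule *rich in* a set $\Sigma$ of orders if every finite schedule over $\Sigma$ occurs in it as a consecutive segment. Each such segment then occurs infinitely often. An i.i.d. schedule is almost surely rich in the support of its law.

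**Theorem 4.1.** *Let $X=\mathbb R^d$. There are absolute constants $c>0$ and $d_0$ such that the following hold.*

(i) *For all nonempty closed convex sets, all schedules and all $x_0$,*
$$\sup_k\delta_k\le\sup_k\rho(x_k)\le(2N)^{1300d}\rho(x_0),$$
$$\limsup_k\delta_k\le\limsup_k\rho(x_k)\le(2N)^{1300d}\rho_*.$$

(ii) *If $N\ge3$, $d\ge d_0$ and $\sigma\ne\sigma'$, then there are $N$ affine subspaces with $\rho_*>0$ such that $\limsup\delta_k\ge2^{cd}\rho_*$ for every $x_0$ and every schedule rich in $\{\sigma,\sigma'\}$.*

(iii) *If $N\ge3$ and $d\ge d_0$, then there are $N$ affine subspaces with $\rho_*>0$ such that $\limsup\delta_k\ge N^{cd}\rho_*$ for every $x_0$ and every schedule rich in the set of all orders.*

*Proof.* **Step 1:** $\rho(x_k)\le(2N)^m\rho(x_0)$ for all $k$, where $m=1253d+1$.

If $\rho(x_0)=0$, the orbit is constant. Otherwise, suppose that the inequality fails at time $k^*$. For $0\le j\le m$, let $k_j$ be the last time $k\le k^*$ at which $\rho(x_k)\le(2N)^j\rho(x_0)$. Proposition 2.1(ii) gives $k_0<k_1<\dots<k_m<k^*$.

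If $j<l$ and $k_l<k\le k^*$, then $\rho(x_k)>2N\rho(x_{k_j})$. By Proposition 2.1(iii), sweep $k$ strictly decreases the distance to $x_{k_j}$. The points $y_j=x_{k_j}$ therefore contradict Proposition 2.2.

**Step 2:** Proof of (i).

By Proposition 2.1(iv), $\liminf\rho(x_k)\le2N\rho_*$. Applying Step 1 with later starting times gives $\limsup\rho(x_k)\le(2N)^{m+1}\rho_*$. It remains to recall that $\delta_k\le\rho(x_{k-1})$.

**Step 3:** Proof of (ii).

Take the largest $n$ with $4(ns+1)\le d$. Use the subspaces of Corollary 3.5, multiplied by a Euclidean factor to reach dimension $d$. Then $\rho_*\le4$, while Fact 2.3 gives $\limsup\delta_k\ge c_*8^n/2$. In particular, $\rho_*>0$ by (i). Since $s$ is absolute, (ii) follows.

**Last Step:** Proof of (iii).

For $N<2500$, use (ii) and decrease $c$. For $N\ge2500$, take $n=\lfloor d/3\rfloor-1$ in Propositions 3.3 and 3.2, again adding a Euclidean factor. Here $B=(10N)^{18}\le N^{36}$ and $\rho_*\le2\sqrt N$. Fact 2.3 gives
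$$\limsup\delta_k\ge\frac{N^{n/2}}{16B^2}\ge N^{n/2-73}\rho_*.$$
As before, $\rho_*>0$ by (i). Increasing $d_0$ and decreasing $c$ if necessary, we obtain (iii). □

**Theorem 4.2.** *There is an absolute constant $\gamma>0$ with the following property. For every $N\ge3$ and every two distinct orders $\sigma,\sigma'$, there are closed affine subspaces $C_1,\dots,C_N$ of $\ell^2$ with $\rho_*=0$ such that:*

(i) *For some schedule over $\{\sigma,\sigma'\}$, we have $\limsup k^{-\gamma}\delta_k=\infty$ for every $x_0$.*

(ii) *If the orders are i.i.d., and both $\sigma$ and $\sigma'$ have positive probability, then almost surely $\sup_k\delta_k=\infty$ for every $x_0$.*

*Proof.* By Proposition 2.1(v), it suffices to treat $x_0=0$. For $n\ge2$, let *block $n$* be the configuration of Corollary 3.5, scaled by $2^{-n}$. It satisfies $\rho(0)\le4\cdot2^{-n}$, and $\sigma^tW_n$ produces a displacement of at least $c_*4^n$ during $W_n$.

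**Step 1:** If $W_n$ is preceded by at most $n$ arbitrary sweeps, then it produces in block $n$ a displacement of at least $c_*4^n-4$.

By Proposition 2.1(ii), the preceding sweeps move the point by at most $4\sqrt n\,2^{-n}\le2$. Now apply Proposition 2.1(v).

**Step 2:** There is an integer $k_n\ge n+A^n$ with the following property. For every i.i.d. law that gives both $\sigma$ and $\sigma'$ probability at least $1/n$, block $n$ has a displacement of at least $c_*4^n/2$ by time $k_n$, with probability at least $1-1/n$.

Fact 2.3 provides a finite schedule over $\{\sigma,\sigma'\}$, say of length $l$, every occurrence of which produces such a displacement. In disjoint time intervals of length $l$, it occurs independently, each time with probability at least $n^{-l}$.

**Step 3:** After adding one dimension, block $n$ can be modified so that its sets have a common point, $\rho(0)$ does not increase, and the first $k_n$ displacements change by at most $1$ under every schedule.

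Write its sets as $z_i+L_i$, where $L_i$ is linear and $z_i\perp L_i$. Put
$$C_i^\varepsilon=\{(x,\tau):\tau\in\mathbb R,\ x\in(1+\varepsilon\tau)z_i+L_i\}.$$
This affine subspace contains $(z_i,0)$. For $\varepsilon>0$, it also contains $(0,-1/\varepsilon)$.

Its direction is the orthogonal sum of $L_i\times\{0\}$ and $\mathbb R(\varepsilon z_i,1)$, so its projection depends continuously on $\varepsilon$. At $\varepsilon=0$ we recover the original orbits. There are only finitely many schedules of length $k_n$, so every sufficiently small $\varepsilon>0$ works.

**Step 4:** The sets $C_i$.

Let $X\cong\ell^2$ be the Hilbert direct sum of the spaces of the modified blocks. Let $C_i$ consist of the points of $X$ whose component in each block lies in the $i$th set of that block. It is a closed affine subspace, and it is nonempty because $\sum_n16\cdot4^{-n}<\infty$. The projection $P_i$ acts blockwise, so $\delta_k$ is at least the displacement in any one block.

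Choose common points in the blocks up to $n$, and choose $0$ in all later blocks. The resulting point has squared residual at most $16\sum_{j>n}4^{-j}$. Hence $\rho_*=0$.

**Last Step:** Proof of (i) and (ii).

Choose $n_1<n_2<\cdots$ such that $W_{n_1}\cdots W_{n_{j-1}}$ has length at most $n_j$ for every $j$. Use the schedule $W_{n_1}W_{n_2}\cdots$. By Steps 1 and 3, for each $n=n_j$ there is a time $k\le n+A^n\le2A^n$ with $\delta_k\ge c_*4^n-5$. This proves (i) with $\gamma=\log2/\log A$.

In the setting of (ii), Steps 2 and 3 show that for all large $n$,
$$\Pr\big(\sup_k\delta_k\ge c_*4^n/2-1\big)\ge1-1/n.$$
Now let $n\to\infty$. □

We can now say exactly which sets of orders admit a version of Bauschke's theorem.

**Corollary 4.3.** *Let $\Sigma$ be a nonempty set of orders of $1,\dots,N$, and consider all orbits in $\ell^2$ with schedules over $\Sigma$. The following are equivalent.*

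(i) *The displacements of each orbit are bounded, for all nonempty closed convex sets.*

(ii) *The displacements of each orbit tend to zero, for all such sets with $\rho_*=0$.*

(iii) *$N\le2$, or $\Sigma$ has one element.*

*Proof.* By Theorem 4.2, each of (i) and (ii) implies (iii). If $\Sigma$ has one element, then (i) and (ii) follow from [2, Theorem 3.1], which states that $\delta_k\to0$ for constant schedules.

Let $N=2$. If $x\in C_1$, then $\rho(P_2x)\le\|P_2x-x\|=\rho(x)$, and the same holds with the indices exchanged. So $(\rho(x_k))_{k\ge1}$ is nonincreasing. Now Proposition 2.1(ii) and (iv) give both assertions. □

The phenomenon also appears in Kaczmarz's method, in which the sets are the hyperplanes of a linear system.

**Corollary 4.4.** *There is an absolute constant $c>0$ such that, for every large $d$, some inconsistent system $\mathbf Ax=\mathbf b$ with $d$ unknowns and at most $3d$ rows, each of norm one, has the following properties for every $x_0$. For each fixed order of the rows,*
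$$\lim_k\|\mathbf Ax_k-\mathbf b\|\le6d\,\min_x\|\mathbf Ax-\mathbf b\|.$$
*If the rows are reshuffled uniformly and independently before every sweep, then almost surely*
$$\limsup_k\|\mathbf Ax_k-\mathbf b\|\ge2^{cd}\min_x\|\mathbf Ax-\mathbf b\|.$$

*Proof.* Take the subspaces from Step 3 of the proof of Theorem 4.1, with $N=3$. Describe each of them by at most $d$ equations with orthonormal rows. Then $\rho(x)=\|\mathbf Ax-\mathbf b\|$, both for the three subspaces and for the hyperplanes.

Each $P_i$ is the product of the projections onto its hyperplanes, so $\sigma$ and $\sigma'$ are realized by orders of the rows. Fact 2.3, applied to the hyperplanes, and Proposition 2.1(ii) give the second assertion. For a fixed order, $(x_k)$ converges by the contraction property in the proof of Fact 2.3. The first assertion then follows from Proposition 2.1(iv). □

**Remark 4.5.** Theorem 4.2 cannot be strengthened in any of the following three ways.

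* The sets cannot have a common point. In that case Proposition 2.1(i) gives $\sum\eta_k^2<\infty$, and hence $\delta_k\to0$.
* The growth cannot be faster than a power, since $\delta_k\le2\sqrt k\,\rho(x_0)$ by Proposition 2.1(ii).
* The upper limit cannot be replaced by a limit. When $\rho_*=0$, Proposition 2.1(ii) and (iv) give $\frac1k\sum_{j\le k}\delta_j^2\to0$ for every schedule.

Thus, when $\rho_*=0$, asymptotic regularity survives arbitrary changes of order in the mean. The constants $c$ and $\gamma$ produced by Proposition 3.4 are extremely small, and we have not determined their best values.
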